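# Differentiating the Sinkhorn Loss on Its Maximal Complex Tube

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative of the Sinkhorn loss with respect to the cost matrix $M$ drives gradient-based coreset selection. Yin, Qiu and Wang gave it in closed form for real $M$, using a positive definite matrix $D$ whose smallest eigenvalue can be exponentially small. We determine how far their theorem extends. For all marginals, the Sinkhorn plan, the derivative formula and the positivity of $D$ extend to every complex $M$ such that the alternating sum of $\lambda\operatorname{Im}M$ around each cycle is less than $\pi$. This condition is optimal in every direction. Throughout the domain the centered and normalized plan is a strict contraction, so Sinkhorn's algorithm converges locally. For real costs we obtain derivatives of every order. The worst-case $k$-th Taylor coefficient of the loss, $k\ge2$, is $(2\lambda m/\pi)^{k-1}$ up to a factor of order $k^{\pm3/2}$, where $m$ is the smaller support size. In particular, the worst-case Lipschitz constant of the gradient is $\Theta(\lambda m)$.

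## 1 Introduction

A Wasserstein coreset replaces a large dataset by a few points whose empirical measure is close to the data in transport distance. Exact transport is expensive, so one usually minimizes the Sinkhorn loss (Cuturi, 2013), the transport cost of the entropically regularized plan. The points enter through the cost matrix $M$. The behavior of a gradient method therefore depends on the regularity of the loss in $M$.

At first order this is well understood. Luise et al. (2018) differentiated the loss in the weights, and Eisenberger et al. (2022) treated implicit differentiation in the weights and the cost. The first main theorem of Yin et al. (2025), their Theorem 4.1, gives the gradient in $M$ explicitly and shows that its linear system is always solvable.

Beyond first order, Li et al. (2025) computed Hessians for regularized transport and analyzed the ill-conditioning of this system. Carlier et al. (2024) proved smoothness of the regularized value for general measures, with constants exponential in the oscillation of $\lambda M$. Carlier et al. (2023) proved analyticity in the regularization parameter, and Peyré (2025, Theorem 8.43) continues the Sinkhorn scalings to nearby complex values of it. As Peyré points out, that continuation is only local and says nothing about convergence of the iteration. General complex scalings need not be unique (Idel, 2016).

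We replace these local statements by a global one. To our knowledge, the following results are new.

(i) We extend the theorem of Yin et al. to an explicit domain of complex costs that depends on neither the marginals nor $\operatorname{Re}M$. On it we prove existence, uniqueness and local convergence of Sinkhorn's algorithm.

(ii) We show that the width of this domain is optimal in every direction, including the constant $\pi$.

(iii) We bound every derivative of order $k\ge2$ uniformly over marginals and costs, and prove a lower bound that matches in $\lambda$, in $m$, and in the exponential rate in $k$.

Section 2 fixes notation. Section 3 contains the main theorem, and Section 4 gives the derivative bounds and their consequence for coresets. All proofs are in the appendix.

## 2 Background

Let $n\ge m\ge2$ and $\lambda>0$, and let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be probability vectors with positive entries. We write $u\oplus v=(u_i+v_j)$, and $\odot$ and $\exp[\cdot]$ act entrywise. A tilde deletes the last column of a matrix or the last entry of a vector. The pairing $\langle X,Y\rangle=\sum X_{ij}Y_{ij}$ is bilinear, also for complex matrices. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise, $\|\cdot\|_{\rm op}$ is the spectral norm, and $\|X\|_T^2=\sum|T_{ij}||X_{ij}|^2$. The letters $c,C$ denote positive absolute constants.

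A matrix is *additive* if it equals some $u\oplus v$, and *balanced* if its row and column sums vanish. An additive and a balanced matrix pair to zero.

For real $M$, the Sinkhorn plan is the unique matrix
$$T=\exp[L],\qquad L=\lambda(\alpha\oplus\beta-M),\qquad T\mathbf 1_m=a,\quad T^{\rm T}\mathbf 1_n=b, \tag{1}$$
with real $\alpha,\beta$ and $\beta_m=0$. The (sharp) Sinkhorn loss is $S_\lambda(M)=\langle T,M\rangle$. Put
$$D=\operatorname{diag}(\tilde b)-\tilde T^{\rm T}\operatorname{diag}(a)^{-1}\tilde T .$$
When $D$ is invertible, define $\mathcal R(X)=X-u\oplus v$, where $v_m=0$ and
$$\tilde v=D^{-1}\big[(\tilde T\odot\tilde X)^{\rm T}\mathbf 1_n-\tilde T^{\rm T}\operatorname{diag}(a)^{-1}(T\odot X)\mathbf 1_m\big],\qquad u=\operatorname{diag}(a)^{-1}\big[(T\odot X)\mathbf 1_m-\tilde T\tilde v\big].$$
By block elimination, $\mathcal R(X)$ is the unique matrix such that $X-\mathcal R(X)$ is additive and $T\odot\mathcal R(X)$ is balanced.

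**Proposition 2.1** (Yin et al., 2025, Theorem 4.1). *For real $M$, the matrix $D$ is positive definite and*
$$\nabla_MS_\lambda=T-\lambda\,T\odot\mathcal R(M). \tag{2}$$

## 3 Differentiation of the Sinkhorn Loss

### 3.1 Issues of the Local Theory

Take $n=m=2$, uniform marginals, and cost $0$ on the diagonal and $1$ off it. Then $D=e^{-\lambda}/(1+e^{-\lambda})^2$. An argument that passes through $\|D^{-1}\|$ therefore gives exponentially large derivative bounds and an exponentially small radius of analyticity. We use a combinatorial quantity instead.

A *cycle* is a matrix $\gamma=\sum_{l=1}^p(E_{i_lj_l}-E_{i_{l+1}j_l})$, where the $E_{ij}$ are matrix units, $2\le p\le m$, the rows $i_1,\dots,i_p$ are distinct, the columns $j_1,\dots,j_p$ are distinct, and $i_{p+1}=i_1$. Define
$$\|H\|_\circ=\max_\gamma|\langle\gamma,H\rangle|,\qquad \Omega_\lambda=\{M\in\mathbb C^{n\times m}:\lambda\|\operatorname{Im}M\|_\circ<\pi\}.$$
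Since $\|H\|_\circ\le2m\|H\|_\infty$, the convex tube $\Omega_\lambda$ contains every $M$ with $\|\operatorname{Im}M\|_\infty<\pi/(2\lambda m)$.

### 3.2 The Analytic Differentiation for Complex Costs

Our main theorem contains Proposition 2.1 as the case $\omega=0$.

**Theorem 3.1.** *Let $M\in\Omega_\lambda$ and $\omega=\lambda\|\operatorname{Im}M\|_\circ$.*

*(a) Exactly one complex pair $(\alpha,\beta)$ with $\beta_m=0$ satisfies (1) and $\|\operatorname{Im}L\|_\infty<\pi$. It is holomorphic in $M$, and $\|\operatorname{Im}L\|_\infty\le\omega$.*

*(b) The matrix $Q=\operatorname{diag}(a)^{-1/2}(T-ab^{\rm T})\operatorname{diag}(b)^{-1/2}$ satisfies $\|Q\|_{\rm op}<1$. Every complex additive $X$ satisfies*
$$\operatorname{Re}\sum_{i,j}T_{ij}|X_{ij}|^2\ \ge\ (1-\omega/\pi)\,\|X\|_T^2. \tag{3}$$

*(c) The matrix $\operatorname{Re}D$ is positive definite, and $D$ is invertible. The derivative of $L$ in direction $H$ is $-\lambda\mathcal R(H)$, and (2) holds.*

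*(d) Sinkhorn's algorithm for the kernel $\exp[-\lambda M]$, started from a column scaling close enough to $\exp[\lambda\beta]$, converges to $T$ with asymptotic linear factor at most $\|Q\|_{\rm op}^2$.*

The proof decomposes the balanced matrix $\operatorname{Im}T$ into cycles. Along each one, the absolute phases of the entries of $T$ sum to less than $\pi$. The contraction property then reduces to an isoperimetric inequality for plane polygons, in which $\pi$ is the critical total angle.

The condition on $\operatorname{Im}M$ cannot be relaxed.

**Theorem 3.2.** *Fix $n,m,\lambda$ and a real $H$ with $\|H\|_\circ>0$. The infimum, over $a$, $b$ and real $M$, of the radius of convergence of $z\mapsto S_\lambda(M+zH)$ at $0$ equals $\pi/(\lambda\|H\|_\circ)$.*

*Consequently, let $\mathcal U\ni0$ be open and convex. If $S_\lambda$ extends holomorphically to $\mathbb R^{n\times m}+\mathrm i\,\mathcal U$ for all marginals, then this tube is contained in $\Omega_\lambda$.*

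### 3.3 Derivatives of Every Order

For real $M,H$, write
$$L(M+zH)=L+\sum_{k\ge1}L_kz^k,\qquad T(M+zH)=T\odot\sum_{k\ge0}U_kz^k,$$
where $U_0$ is the all-ones matrix. Let $S^{[k]}(M;H)$ be the coefficient of $z^k$ in $S_\lambda(M+zH)$.

**Proposition 3.3.** *We have $U_1=L_1=-\lambda\mathcal R(H)$, and for $k\ge2$,*
$$W_k=\frac1k\sum_{l=1}^{k-1}l\,L_l\odot U_{k-l},\qquad U_k=\mathcal R(W_k),\qquad L_k=U_k-W_k .$$
*For $k\ge1$, $S^{[k]}(M;H)=\langle T\odot U_k,M\rangle+\langle T\odot U_{k-1},H\rangle$. With $\rho=\lambda\|H\|_\circ/\pi$,*
$$\|L_k\|_\infty\le4\rho^k,\qquad \|\operatorname{diag}(a)^{-1/2}(T\odot U_k)\operatorname{diag}(b)^{-1/2}\|_{\rm op}\le\rho^k .$$

The recursion is standard Taylor arithmetic (Griewank & Walther, 2008); the bounds are the new part. After the one factorization of $D$ that (2) already needs, $K$ orders cost $O(K^2nm)$ operations. If $\rho<1$, they give the logarithm of every entry of $T(M+H)$ to within $4\rho^{K+1}/(1-\rho)$, however small the entry is. Certifying a truncated series by a complex domain follows the approach of Barvinok (2016).

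## 4 Stability Analysis

### 4.1 Sharp Bounds on the Derivatives

Let $\Lambda_k$ be the supremum of $|S^{[k]}(M;H)|$ over all marginals, all real $M$, and all real $H$ with $\|H\|_\infty\le1$.

**Theorem 4.1.** *For all $n\ge m\ge2$, $\lambda>0$ and $k\ge2$,*
$$c\,k^{-3/2}\Big(\frac{2\lambda m}{\pi}\Big)^{k-1}\le\Lambda_k\le C\,k^{3/2}\Big(\frac{2\lambda m}{\pi}\Big)^{k-1}.$$
*In particular, for real $M,M'$,*
$$\|\nabla S_\lambda(M)-\nabla S_\lambda(M')\|_1\le C\lambda m\|M-M'\|_\infty,$$
*and the order $\lambda m$ is optimal.*

The upper bound does not involve $n$, the smallest weight, the spectrum of $D$, or the size of $M$. The last point needs a separate argument (Lemma 3), because the sharp loss contains $M$ as a factor.

### 4.2 Smoothness of the Coreset Objective

Let the data $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le R$. For a coreset $\mathcal D=(y_1,\dots,y_B)$ with uniform weights, let $\Phi(\mathcal D)$ be the Sinkhorn loss with $M_{ij}=\|x_i-y_j\|^2$.

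**Corollary 4.2.** *The gradient of $\Phi$ is Lipschitz on all of $\mathbb R^{B\times d}$ in the Frobenius norm, with constant at most $2/B+C\lambda BR^2$.*

This gives a constant for the Lipschitz-gradient condition used in the convergence analysis of Yin et al. (2025, Theorem 5.6). It is uniform over datasets and mini-batches in the ball of radius $R$.

## 5 Discussion

The derivative formula for the Sinkhorn loss holds on the whole tube $\Omega_\lambda$, and no larger convex tube works for all marginals. The width of the tube sets the worst-case growth of the higher derivatives for real costs. We have not determined the exact power of $k$ in Theorem 4.1, or whether Sinkhorn's algorithm converges in $\Omega_\lambda$ from its usual initialization. Our lower bounds use general costs, so Corollary 4.2 may be improvable.

## References

- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
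- G. Carlier, L. Chizat, M. Laborde. Displacement smoothness of entropic optimal transport. arXiv:2210.00225, 2024.
- G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE*, 2023.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
- M. Eisenberger, A. Toker, L. Leal-Taixé, F. Bernard, D. Cremers. A unified framework for implicit Sinkhorn differentiation. *CVPR*, 2022.
- K. Fan, O. Taussky, J. Todd. Discrete analogs of inequalities of Wirtinger. *Monatsh. Math.*, 1955.
- A. Griewank, A. Walther. *Evaluating Derivatives*. SIAM, 2008.
- M. Idel. A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349, 2016.
- I. Izmestiev. A general discrete Wirtinger inequality and spectra of discrete Laplacians. Preprint, 2015.
- X. Li, F. Lu, M. Tao, F. X.-F. Ye. Robust first- and second-order differentiation for regularized optimal transport. *SIAM J. Sci. Comput.*, 2025.
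- G. Luise, A. Rudi, M. Pontil, C. Ciliberto. Differential properties of Sinkhorn approximation for learning with Wasserstein distance. *NeurIPS*, 2018.
- J. Massey. Guessing and entropy. *ISIT*, 1994.
- G. Peyré. *Optimal Transport for Machine Learners*. arXiv:2505.06589, 2025.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 1989.
- H. Yin, Y. Qiu, X. Wang. Wasserstein coreset via Sinkhorn loss. *TMLR*, 2025.

## Appendix A. Proofs of Theorems

### A.1 Technical Lemmas

Lemma 1 is the classical decomposition of a circulation. Lemma 2 is a discrete Wirtinger inequality (compare Fan et al., 1955, and Izmestiev, 2015), which we prove by Hurwitz's Fourier method.

**Lemma 1.** *A real balanced $J$ is a finite sum $\sum y_\gamma\gamma$ of cycles with $y_\gamma>0$, where every nonzero $\gamma_{ij}$ has the sign of $J_{ij}$.*

*Proof.* Direct positive entries from column to row and negative entries from row to column. A vertex with an incoming edge has an outgoing one, so there is a simple directed cycle unless $J=0$. Subtract the largest multiple of it that reverses no sign. The support shrinks, and we repeat. $\square$

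**Lemma 2.** *Let $r\ge2$, $\vartheta_1,\dots,\vartheta_r>0$ and $\Theta=\sum\vartheta_l\le\pi$. For complex $w_1,\dots,w_r$ with $w_{r+1}=w_1$,*
$$\sum_l\Big(\cot\vartheta_l\,|w_{l+1}-w_l|^2-2\operatorname{Im}(\bar w_lw_{l+1})\Big)\ge0. \tag{4}$$
*If $\Theta<\pi$, equality forces all $w_l$ to coincide. Also $\sum_l\cot\vartheta_l\,|w_{l+1}-w_l|^2\ge0$.*

*Proof.* Join $w_l$ to $w_{l+1}$ by the arc $w(s)=w_l+g(e^{2\mathrm is}-1)$, $0\le s\le\vartheta_l$, where $g=(w_{l+1}-w_l)/(e^{2\mathrm i\vartheta_l}-1)$. On this arc,
$$\int|w'|^2=4|g|^2\vartheta_l,\qquad\int\operatorname{Im}(\bar ww')=\operatorname{Im}(\bar w_lw_{l+1})+|g|^2(2\vartheta_l-\sin2\vartheta_l).$$
Since $2|g|^2\sin2\vartheta_l=\cot\vartheta_l|w_{l+1}-w_l|^2$, the left side of (4) equals $\int_0^\Theta(|w'|^2-2\operatorname{Im}(\bar ww'))$ for the concatenated closed curve.

Expand $w=\sum_j\hat w_je^{\mathrm i\nu_js}$ with $\nu_j=2\pi j/\Theta$. The integral becomes $\Theta\sum_j|\hat w_j|^2\nu_j(\nu_j-2)$. For $j\ne0$ we have $|\nu_j|\ge2$, strictly if $\Theta<\pi$. This proves the first two claims. For the last, add (4) for $(w_l)$ and for $(\bar w_l)$. $\square$

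The next lemma bounds a weighted projection independently of the weights, in the spirit of Stewart (1989). It uses the guessing number of Massey (1994) to avoid a factor $\log m$.

**Lemma 3.** *Let $\lambda=1$ and let $M$ be real. Then $\mathcal R(M)=A'+G'$ with $\|A'\|_\infty\le5m$ and $\|G'\|_T\le4$.*

*Proof.* Put $P_{ij}=T_{ij}/a_i$. By (1), $\mathcal R(M)=\mathcal R(-\log P)$. Let $w_i\in[1,m]$ be the minimum of $\sum_jr(j)P_{ij}$ over permutations $r$ of $\{1,\dots,m\}$, attained at $r_i$. Split $-\log P=A+G$ with $A_{ij}=\min\{-\log P_{ij},w_i\}$, and set $A'=\mathcal R(A)$ and $G'=\mathcal R(G)$.

Since $w_i\ge2\log w_i$,
$$0\le G_{ij}\le\log_+\frac1{P_{ij}r_i(j)^2}+2\log_+\frac{r_i(j)}{w_i}.$$
Using $(\log_+y)^2\le y$, each term on the right has $\|\cdot\|_T$-norm at most $2$. For real $M$, the map $\mathcal R$ is an orthogonal projection in this norm. Hence $\|G'\|_T\le4$.

Write $A'=A-u\oplus v$, and relabel the columns so that $v_1\le\dots\le v_m$. The row sums of $T\odot A'$ vanish, so
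$$A'_{ij}=\sum_lP_{il}\big[(A_{ij}-A_{il})-(v_j-v_l)\big]. \tag{5}$$
Fix $1\le s<m$ and add the column equations over $j>s$. Terms with $l>s$ cancel by antisymmetry. Since $0\le A_{ij}\le w_i$, we get
$$\sum_ia_i\sum_{l\le s<j}P_{ij}P_{il}(v_j-v_l)\le\sum_ia_iw_i\sum_{l\le s<j}P_{ij}P_{il}. \tag{6}$$

For row $i$, let $d_-,d_+\ge\frac12$ be the conditional means of $|j-s-\frac12|$ under $P_{i\cdot}$, given $j\le s$ and $j>s$ respectively. Ranking the columns by distance from $s+\frac12$ gives column $j$ rank at most $2|j-s-\frac12|+1$. Thus $w_i\le2\max\{d_-,d_+\}+1\le2(d_-+d_+)$. Moreover,
$$\sum_{l\le s<j}P_{ij}P_{il}(j-l)=(d_-+d_+)\sum_{l\le s<j}P_{ij}P_{il}.$$
Together with (6), this shows that some $l\le s<j$ satisfy $v_j-v_l\le2(j-l)$.

As $s$ varies, these intervals $[l,j]$ cover $[1,m]$. A minimal subcover contains each segment $[s,s+1]$ at most twice, so $v_m-v_1\le4(m-1)$. Now (5) gives $\|A'\|_\infty\le5m$. $\square$

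Both lower bounds use the following instances, with $\lambda=1$. Fix a cycle $\gamma$ with $2p$ nonzero entries and a real $H$ with $h=-\langle\gamma,H\rangle>0$. Enlarge the support of $\gamma$ to a set $\Gamma$ by attaching each remaining row and column to the cycle with one entry. Then $\Gamma$ is a connected spanning bipartite graph with exactly one cycle.

Let $T^0$ vanish off $\Gamma$ and at one positive entry of $\gamma$. Let it equal $3q$ at the other positive entries of $\gamma$, equal $q$ at the negative entries, and be positive on the rest of $\Gamma$. We can arrange total mass one with $q\ge1/(8p)$. Let $a,b$ be the marginals of $T^0$, which are positive. Let $M^\kappa$ be $0$ on $\Gamma$ and $\log(1/\kappa)$ elsewhere. Finally, set
$$t(v)=\frac{3qv}{4-v},\qquad x(v)=\log v-p\log(1-v)+x_*,\qquad x_*=p\log3-\log4 .$$
The only critical point of $x$ is $v_c=-1/(p-1)$.

**Lemma 4.** *Let $v$ follow a compact path that starts in $(0,1)$ and avoids $\{0,1,4,v_c\}$. For small $\kappa>0$, the function $z\mapsto S_1(M^\kappa+zH)$ continues analytically along $z=x(v)/h$. As $\kappa\to0$, the continuation converges, uniformly near each point of the path, to $z\langle T^0,H\rangle-xt$.*

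*Proof.* Consider the marginal equations for the matrix with entries $e^{\alpha_i+\beta_j-zH_{ij}}$ on $\Gamma$, and $\kappa$ times this expression off $\Gamma$. They are holomorphic in $(\alpha,\tilde\beta,z,\kappa)$.

The matrix $T=T^0+t(v)\gamma$ has marginals $a,b$. Its entries on the cycle are $3qv/(4-v)$, $12q/(4-v)$ and $4q(1-v)/(4-v)$, so $\langle\gamma,\log T\rangle=x(v)$ with logarithms continued along the path. Hence $\langle\gamma,\log T+zH\rangle=0$, and $\alpha\oplus\beta=\log T+zH$ is solvable on $\Gamma$. This solves the equations at $\kappa=0$.

A null vector of the Jacobian in $(\alpha,\tilde\beta)$ gives an additive $X$ with $T\odot X$ balanced and supported on $\Gamma$. So $T\odot X=\sigma\gamma$ for some scalar $\sigma$, and
$$0=\langle\gamma,X\rangle=\sigma\sum_{\gamma_{ij}\ne0}T_{ij}^{-1}=\sigma\,x'(v)/t'(v).$$
Thus $\sigma=0$, $X$ vanishes on the connected graph $\Gamma$, and the null vector is zero.

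The implicit function theorem and compactness of the path now give the continuation for small $\kappa$, and its convergence. Near the initial point the solution is real for real $z$, so it is the Sinkhorn plan. Entries off $\Gamma$ contribute $O(\kappa\log(1/\kappa))$ to the loss. The limit is therefore $\langle T^0+t\gamma,zH\rangle=z\langle T^0,H\rangle-xt$. $\square$

### A.2 Proof of Theorem 3.1

Call $(M,\alpha,\beta)$ *admissible* if $M\in\Omega_\lambda$, $\beta_m=0$, (1) holds and $\|\operatorname{Im}L\|_\infty<\pi$. We first prove the estimates for every admissible triple.

**Phases.** Put $\theta=\operatorname{Im}L$. The matrix $\operatorname{Im}T$ is balanced and has the same signs as $\theta$. Write $\operatorname{Im}T=\sum y_\gamma\gamma$ as in Lemma 1. Each cycle in this sum satisfies
$$\sum_{\gamma_{ij}\ne0}|\theta_{ij}|=\langle\gamma,\theta\rangle=-\lambda\langle\gamma,\operatorname{Im}M\rangle\le\omega. \tag{7}$$
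Every entry with $\theta_{ij}\ne0$ lies on one of these cycles, so $\|\theta\|_\infty\le\omega$. For such an entry,
$$|T_{ij}|=\frac{1}{\sin|\theta_{ij}|}\sum_{\gamma:\gamma_{ij}\ne0}y_\gamma,\qquad\operatorname{Re}T_{ij}=\cot|\theta_{ij}|\sum_{\gamma:\gamma_{ij}\ne0}y_\gamma. \tag{8}$$
All other entries of $T$ are positive.

**Contraction.** For $u\in\mathbb C^n$ and $v\in\mathbb C^m$,
$$\sum_ia_i|u_i|^2+\sum_jb_j|v_j|^2-2\operatorname{Re}\sum_{i,j}T_{ij}\bar u_iv_j=\sum_{i,j}\Big(\operatorname{Re}T_{ij}\,|u_i-v_j|^2+2\operatorname{Im}T_{ij}\operatorname{Im}(\bar u_iv_j)\Big).$$
Use (8) to group the entries with $\theta_{ij}\neq0$ by cycles. Traverse each cycle with the orientation of Lemma 1, and let $w_l$ be the successive values of $u$ and $v$ at its vertices. Its contribution is $y_\gamma$ times the left side of (4), with angles $|\theta_{ij}|$.

By (7) and Lemma 2, the whole expression is nonnegative. It vanishes only if $u_i=v_j$ for all $i,j$. Take $u,v$ with mean zero and second moment one under $a$ and $b$ respectively. Then $\operatorname{Re}\sum T_{ij}\bar u_iv_j<1$. Since $Q\sqrt b=0$ and $\sqrt a^{\rm T}Q=0$, compactness gives $\|Q\|_{\rm op}<1$.

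**Inequality (3).** Put $\delta=1-\omega/\pi$. Entries with $\theta_{ij}=0$ satisfy $\operatorname{Re}T_{ij}\ge\delta|T_{ij}|$. For any other entry, $\vartheta=|\theta_{ij}|$ lies in $(0,\omega)$ by (7). Put $\vartheta'=\pi\vartheta/\omega\in(0,\pi)$. Concavity of the sine gives
$$\cot\vartheta-\cot\vartheta'=\frac{\sin(\delta\vartheta')}{\sin\vartheta\,\sin\vartheta'}\ge\frac\delta{\sin\vartheta}.$$
Write $X_{ij}=u_i-v_j$. By (8), a cycle contributes at least $y_\gamma\sum_{\gamma_{ij}\ne0}\cot\vartheta'_{ij}|u_i-v_j|^2$ to $\sum(\operatorname{Re}T_{ij}-\delta|T_{ij}|)|X_{ij}|^2$. The angles $\vartheta'_{ij}$ on the cycle sum to at most $\pi$, so this contribution is nonnegative by Lemma 2. This proves (3).

**The Jacobian.** Omit the redundant last column equation in (1). The Jacobian in $(\alpha,\tilde\beta)$ is $\lambda\mathcal H$, where
$$\mathcal H=\begin{pmatrix}\operatorname{diag}(a)&\tilde T\\ \tilde T^{\rm T}&\operatorname{diag}(\tilde b)\end{pmatrix}.$$
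For $w=(u,\tilde v)\ne0$ and $v_m=0$, we have $w^*\mathcal Hw=\sum T_{ij}|u_i+v_j|^2$. Its real part is positive by (3), so $\mathcal H$ is invertible. Taking $u=-\operatorname{diag}(a)^{-1}\tilde T\tilde v$ gives $\operatorname{Re}(\tilde v^*D\tilde v)>0$. Thus $D$ is invertible and, as $D$ is symmetric, $\operatorname{Re}D$ is positive definite.

**Existence and uniqueness.** By the holomorphic implicit function theorem, the projection from admissible triples to $\Omega_\lambda$ is a local biholomorphism. We show that it is proper.

Let $M$ range over a compact subset of $\Omega_\lambda$, on which $\omega\le\omega_0<\pi$. Applying (3) to the indicator of a row or a column gives
$$a_i\le\sum_j|T_{ij}|\le a_i/\delta,\qquad b_j\le\sum_i|T_{ij}|\le b_j/\delta.$$
Since $|T_{ij}|/|T_{im}|=e^{\lambda\operatorname{Re}(\beta_j-M_{ij}+M_{im})}$, the column bounds show that $\operatorname{Re}\beta$ is bounded. The row bounds then show that $\operatorname{Re}\alpha$ is bounded. The phase bound and $\beta_m=0$ bound the imaginary parts. Limits of admissible triples have $\|\operatorname{Im}L\|_\infty\le\omega_0$, so they are admissible. This proves properness.

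A proper local homeomorphism over the connected set $\Omega_\lambda$ has fibers of constant cardinality. At $M=0$ the matrix $T$ has rank one, which forces $T=ab^{\rm T}$ and $L$ real. That fiber is a single point, so every fiber is. This proves (a) and (b).

**The derivative.** Let $\dot L$ be the derivative of $L$ in direction $H$. By (1), $\dot L+\lambda H$ is additive and $T\odot\dot L$ is balanced. Hence $\dot L=-\lambda\mathcal R(H)$. Also
$$\langle T\odot\mathcal R(H),M\rangle=\langle T\odot\mathcal R(H),\mathcal R(M)\rangle=\langle T\odot\mathcal R(M),H\rangle .$$
So the derivative of $\langle T,M\rangle$ is $\langle T-\lambda T\odot\mathcal R(M),H\rangle$, which completes (c).

**Sinkhorn's algorithm.** One sweep, viewed as a map of the column potential, is holomorphic near its fixed point $\beta$ and commutes with adding constants. Its differential at $\beta$ is $\operatorname{diag}(b)^{-1}T^{\rm T}\operatorname{diag}(a)^{-1}T$. Conjugation by $\operatorname{diag}(b)^{1/2}$ turns this into $Q^{\rm T}Q+\sqrt b\sqrt b^{\rm T}$. Modulo constants, which do not affect the plan, its norm is at most $\|Q\|_{\rm op}^2<1$. This proves (d). $\square$

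### A.3 Proof of Theorem 3.2

The radius is at least $\pi/(\lambda\|H\|_\circ)$ by Theorem 3.1. For the converse, we may take $\lambda=1$ because $S_\lambda(M)=\lambda^{-1}S_1(\lambda M)$. Choose $\gamma$ with $h=-\langle\gamma,H\rangle=\|H\|_\circ$, and fix $\eta>0$.

Start at a small $v_0>0$, follow the upper half circle to $-v_0$, and then follow the negative axis into a small disc about $v_c$. Since $x'(v_c)=0$, the punctured disc contains points $v_1\ne v_2$ with $x(v_1)=x(v_2)$. Continue the path to each of them within the punctured disc.

If $v_0$ and the disc are small enough, both paths satisfy $|\operatorname{Im}x|<\pi+\eta$, and $x(v_1)\ne0$. Since $t$ is injective, the two terminal values of $xt$ differ. By Lemma 4, for small $\kappa$ the function $S_1(M^\kappa+zH)$ has two different continuations to the same point within the strip $|\operatorname{Im}z|<(\pi+\eta)/h$. It therefore has no holomorphic extension to that strip.

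Hence its Taylor series at some real $z_0$ has radius less than $(\pi+\eta)/h$, since otherwise these series would glue to such an extension. Take $M=M^\kappa+z_0H$ and let $\eta\to0$.

For the last claim, suppose that the tube is not contained in $\Omega_\lambda$. Being open, $\mathcal U$ then contains an $H$ with $\lambda\|H\|_\circ>\pi$. By convexity and Schwarz reflection, $S_\lambda(M+zH)$ is holomorphic on $|\operatorname{Im}z|<1$ for all marginals and all real $M$. This contradicts the first claim. $\square$

### A.4 Proof of Proposition 3.3

Differentiating $\sum U_kz^k=\exp[\sum L_kz^k]$ gives $U_k=L_k+W_k$. For $k\ge2$, the matrix $L_k$ is additive and $T\odot U_k$ is balanced, so $U_k=\mathcal R(W_k)$. The case $k=1$ is Theorem 3.1(c). Expanding $\langle T(M+zH),M+zH\rangle$ gives $S^{[k]}$.

On $|z|<1/\rho$ we have $\|Q\|_{\rm op}<1$, so Cauchy's estimate gives the operator bound. Since the $L_k$ are real, for $r<1/\rho$,
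$$L_kr^k=\frac1\pi\int_0^{2\pi}\operatorname{Im}L(M+re^{\mathrm i\phi}H)\sin k\phi\,d\phi .$$
Now use $\|\operatorname{Im}L\|_\infty<\pi$ and $\int_0^{2\pi}|\sin k\phi|\,d\phi=4$, and let $r\to1/\rho$. $\square$

### A.5 Proof of Theorem 4.1

By scaling, take $\lambda=1$.

**Upper bound.** Let $T$ and $\mathcal R$ refer to the real cost $M$, and $T_z$ and $\mathcal R_z$ to $M+zH$. Put $r_0=\pi/(2m)$. For $|z|=sr_0$ with $s<1$, inequality (3) holds with constant $\delta=1-s$. Applying it to the all-ones matrix gives $\|H\|_{T_z}\le\delta^{-1/2}$.

The matrix $X=H-\mathcal R_z(H)$ is additive, so $\langle T_z\odot(H-X),\bar X\rangle=0$. By (3) and Cauchy–Schwarz, $\delta\|X\|_{T_z}^2\le\|H\|_{T_z}\|X\|_{T_z}$. Therefore $\|\mathcal R_z(H)\|_{T_z}\le2\delta^{-3/2}$.

Define entrywise $\ell=L(M+zH)-L(M)$ and $Y=e^{\ell/2}-1$. Then
$$\|dY/dz\|_T=\tfrac12\|\mathcal R_z(H)\|_{T_z}\le(1-s)^{-3/2}.$$
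From now on let $|z|=(1-1/k)r_0$. Integrating along a radius gives
$$\|Y\|_T\le2r_0\sqrt k=\pi\sqrt k/m. \tag{9}$$

Each entry of $e^{\ell/2}$ has positive real part on $|z|<r_0$ and equals $1$ at $z=0$. By the Schwarz lemma, its modulus at $|z|=sr_0$ lies between $(1-s)/(1+s)$ and $(1+s)/(1-s)$. So on our circle, $|Y_{ij}|\le2k+1$ and $|\ell_{ij}|\le2\log(2k)+\pi$.

Separating the cases $|Y_{ij}|\le\frac12$ and $|Y_{ij}|>\frac12$ gives
$$|Y_{ij}-\ell_{ij}/2|\le2(1+|\ell_{ij}|)\min\{|Y_{ij}|,|Y_{ij}|^2\}.$$
Hence $V=e^\ell-1-\ell=Y\odot Y+2(Y-\ell/2)$ satisfies
$$|V_{ij}|\le C\min\{\log(2k)|Y_{ij}|^2,\ k|Y_{ij}|\}. \tag{10}$$

Since $T_z-T$ is balanced, $\langle T_z-T,M\rangle=\langle T\odot(\ell+V),\mathcal R(M)\rangle$. Since $\ell+zH$ is additive, $\langle T\odot\ell,\mathcal R(M)\rangle$ is linear in $z$. Thus, up to an affine function of $z$, the loss $S_1(M+zH)$ equals
$$\langle T\odot V,\mathcal R(M)\rangle+z\langle T\odot(Y\odot Y+2Y),H\rangle .$$
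By Lemma 3, (9) and (10), the modulus of this expression is at most
$$Cm\log(2k)\|Y\|_T^2+Ck\|Y\|_T+r_0\big(\|Y\|_T^2+2\|Y\|_T\big)\le Ck^{3/2}/m .$$
Cauchy's estimate and $(1-1/k)^{-k}\le4$ give $|S^{[k]}|\le Ck^{3/2}(2m/\pi)^{k-1}$.

**Lower bound.** Apply Lemma 4 with $p=m$ and $H=-\gamma$, so that $h=2m$. The map $x(v)$ is an increasing bijection from $(0,1)$ to $\mathbb R$. Regard $t$ as a function of $x$, and put $\psi(x)=xt(x)$. Locally uniform convergence of holomorphic functions implies convergence of their derivatives, so
$$\Lambda_k\ge\frac{(2m)^k}{k!}\sup_{x\in\mathbb R}|\psi^{(k)}(x)|. \tag{11}$$

We bound the supremum through the Fourier transform $\hat f(\xi)=\int e^{\mathrm i\xi x}f(x)\,dx$. The function $t$ is analytic in $e^x$ near $-\infty$ and in $e^{-x/m}$ near $+\infty$, so its derivatives decay exponentially.

Put $N=m-1$ and $\varphi=\widehat{t'}$. Substituting $dt=\frac{3q}4\sum_{j\ge1}j(v/4)^{j-1}dv$ and evaluating the Beta integrals gives
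$$\varphi(\xi)=\frac{3q}4e^{\mathrm i\xi x_*}\,\mathrm B(1+\mathrm i\xi,1-\mathrm im\xi)\sum_{j\ge1}\frac j{4^{j-1}}\prod_{l=1}^{j-1}\frac{l+\mathrm i\xi}{l+1-\mathrm iN\xi}.$$

Consider the right side on the half strip $\operatorname{Re}\xi\ge3$, $|\operatorname{Im}\xi|\le1$. Each factor in the product has modulus at most $2$, and differs from $-1/N$ by at most $(2l+1)/\operatorname{Re}\xi$. So the series is holomorphic and tends to $(1+\frac1{4N})^{-2}$ as $\operatorname{Re}\xi\to\infty$, uniformly in $m$. Stirling's formula gives, also uniformly in $m$,
$$\mathrm B(1+\mathrm i\xi,1-\mathrm im\xi)=\frac{\sqrt{2\pi\mathrm i\,m/N}}{-\mathrm iN}\,\xi^{-1/2}e^{-\pi\xi+\mathrm i\xi(N\log N-m\log m)}\big(1+O(1/|\xi|)\big).$$
Therefore
$$\varphi(\xi)=A\,\xi^{-1/2}e^{(\mathrm ix_c-\pi)\xi}E(\xi),\qquad x_c=x_*+N\log N-m\log m,$$
where $|A|\ge c/m^2$ and $E\to1$ uniformly on the half strip and in $m$. By Cauchy's estimate, $E'\to0$ uniformly on the real axis. Also $x_c\ge m\log3-\log(4m)-1$, so $|\pi-\mathrm ix_c|\ge cm$.

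From $\psi''=xt''+2t'$ we obtain
$$\widehat{\psi^{(k)}}(\xi)=(-\mathrm i\xi)^{k-2}(\varphi-\xi\varphi')=A_k\,\xi^{k-3/2}e^{(\mathrm ix_c-\pi)\xi}E_1(\xi),$$
where $|A_k|=|A|\,|\pi-\mathrm ix_c|\ge c/m$ and
$$E_1=E+\frac{3E/(2\xi)-E'}{\pi-\mathrm ix_c}.$$
Hence there is an absolute constant $\xi_0$ such that $\operatorname{Re}E_1(\xi)\ge\frac12$ for all $\xi\ge\xi_0$.

Let $\chi$ be the tent function of height one on $I=[\xi_0+k/\pi,\ \xi_0+k/\pi+2\sqrt k]$. Its inverse Fourier transform is a modulated Fejér kernel, of $L^1$ norm one. Thus
$$\sup|\psi^{(k)}|\ge\frac1{2\pi}\Big|\int\chi(\xi)e^{-\mathrm i\xi x_c}\widehat{\psi^{(k)}}(\xi)\,d\xi\Big|\ge\frac{c\sqrt k}m\min_{\xi\in I}\xi^{k-3/2}e^{-\pi\xi}.$$
On $I$ we have $\pi\xi=k+s$ with $0\le s\le C\sqrt k$, and $(1+s/k)^ke^{-s}\ge e^{-s^2/(2k)}\ge c$. Using $k!\le e\sqrt k\,(k/e)^k$, we conclude that
$$\sup|\psi^{(k)}|\ge c\,m^{-1}k^{-3/2}\,k!\,\pi^{-k}.$$
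With (11), this is the lower bound.

The statement on the gradient follows from the case $k=2$, by polarization and integration along the segment from $M$ to $M'$. $\square$

### A.6 Proof of Corollary 4.2

Adding $u\oplus v$ to the cost leaves the plan unchanged and adds $u^{\rm T}a+v^{\rm T}b$ to the loss. Hence
$$\Phi(\mathcal D)=\sum_ia_i\|x_i\|^2+\frac1B\sum_j\|y_j\|^2+S_\lambda\big((-2x_i^{\rm T}y_j)_{ij}\big).$$
The last cost is linear in $\mathcal D$. A direction $(h_j)$ of Frobenius norm one changes it by $H_{ij}=-2x_i^{\rm T}h_j$, and $\|H\|_\infty\le2R$. Apply Theorem 4.1 with $k=2$ and $m=\min\{n,B\}$; if this minimum is $1$, the last term is linear. The Hessian of $\Phi$ therefore has spectral norm at most $2/B+C\lambda BR^2$. $\square$
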